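# Running time and loss of rank of the Gibbs sampler for hierarchical models with an unknown covariance matrix

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the two-block Gibbs sampler for hierarchical models with $n\ge p$ normal random effects of dimension $p$, whose covariance matrix $A$ has prior density $|A|^{-c}\exp(-b\,\mathrm{tr}A^{-1})$. The likelihood may be any positive smooth function which, with its gradient, has fast enough polynomial decay. This includes the vector form of the James-Stein model. For fixed data and $b\to0$, we find the exact order of the relaxation time. It is bounded for $c\notin[1,p]$, is of order $\log^2(1/b)$ for $c=1,\ldots,p$, and is otherwise of order $b^{-\mathrm{dist}(c,\mathbf Z)}$, with a logarithmic correction at half-integers. For $b=0$ and $1<c\le p$ the posterior is improper, and we prove that the sampler collapses onto a random subspace of dimension $p+1-\lceil c\rceil$. If $c$ is not an integer, it then follows a geometrically ergodic Gibbs sampler for a proper posterior on that subspace, up to exponentially small errors and an equivalent change of measure. Its averages converge and obey a central limit theorem, but their limits depend on the run. The Jeffreys prior has this effect in every even dimension.

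## 1. Introduction.

A user of the Gibbs sampler (Gelfand and Smith, 1990) needs to know how long to run it, and whether output which has settled down can be believed. Rosenthal (1996) examined both matters for the hierarchical model behind the James-Stein estimator, with prior density $A^{-a-1}e^{-b/A}$ on the variance $A$ of the random effects. For $b>0$ he bounded the running time. For $b=0$, $a\ge1$ and sufficiently concentrated data, he showed that the sampled variance tends to zero, and concluded that the posterior is improper. He also observed that such priors can come from priors on covariance matrices.

Much has since been learned about the first matter. Román and Hobert (2012) proved geometric ergodicity for scalar variance components under conditions close to propriety. Yang and Rosenthal (2023) and Ascolani and Zanella (2024) obtained running times which stay bounded as the number of groups grows, when the posterior concentrates away from degenerate variances. Near such values the sampler is known to be sluggish (e.g. Gelman et al., 2008).

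Less is known about the second. Hobert and Casella (1996) explained that an improper posterior rules out positive recurrence, although the output may look reasonable; see also Tak, Ghosh, and Ellis (2018). Gelfand and Sahu (1999) studied cases in which an identified part of the parameter has a proper posterior, to which its samples converge. For covariance matrices the issue is a practical one: Berger, Strawderman, and Tang (2005) report that the Jeffreys prior $|A|^{-(p+1)/2}$ is in common use as a hyperprior, even though it gives an improper posterior.

In this paper we treat both matters for a $p\times p$ covariance matrix with prior $|A|^{-c}\exp(-b\,\mathrm{tr}A^{-1})$. The likelihood is arbitrary, subject to the positivity and decay condition (1) below.

For $b>0$, we determine (Section 3) the order of the relaxation time as $b\to0$, with the data held fixed, for every $c$ for which the sampler is defined. For non-integer $c$ between $1$ and $p$ it grows like a power of $1/b$. This range is empty in the scalar model. With the Jeffreys exponent the order is $\log^2(1/b)$ when $p$ is odd, and $b^{-1/2}/\log(1/b)$ when $p$ is even.

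For $b=0$, we determine (Section 4) what the sampler does when the posterior is improper. Take the Jeffreys prior with $p$ even. Then exactly $p/2$ eigenvalues of $A$ tend to zero, at exponential rates which do not involve the likelihood. The span of the other eigenvectors converges to a random subspace. Within that subspace the sampler settles into the proper posterior of a model of rank $p/2$, which the user never specified. The appearance of convergence is therefore permanent, yet two independent runs almost surely have different limits. To our knowledge neither this behavior nor the rates of Section 3 have been described before.

Without data, our chain would be a random walk on positive definite matrices. Digamma formulas for the Lyapunov exponents of such walks are known (Newman, 1986; Arista, Bisi, and O'Connell, 2024), as is the convergence of their eigenspaces (Bougerol and Lacroix, 1985). The likelihood destroys the invariance behind those results, and our main task is to show that it acts only on the directions which survive. We also use the drift criteria of Meyn and Tweedie (1993), and a path argument in the manner of Jerrum and Sinclair (1989).

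Section 2 sets up the model. The one-step estimates are stated where they are needed, and are proved in an Appendix.

## 2. The model.

Let $n\ge p\ge1$, and let $u$ be a $p\times n$ matrix of random effects. Given $A$, its columns are independent $N_p(0,A)$ vectors; call this law $N_A$. We write $|\cdot|$ for the determinant and $\|\cdot\|$ for the Frobenius norm. The data enter through a continuously differentiable likelihood $L$ such that, for some $\eta>0$,

$$L(u)>0,\qquad L(u)+\|\nabla L(u)\|\ \le\ C(1+\|u\|)^{-pn-\eta}.\tag{1}$$

The prior density of $A$ is $|A|^{-c}\exp(-b\,\mathrm{tr}A^{-1})$, with $0\le b\le1$. We assume throughout that

$$\nu:=n+2c-p-1\ >\ p-1,$$

since otherwise $A$ has no conditional distribution given $u$.

Put $m(A)=\int L\,dN_A$, which makes sense also for singular $A$, and let $q_A=L\,N_A/m(A)$. Starting from any positive definite $A_0$, the Gibbs sampler draws

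$$u_k\sim q_{A_k},\qquad A_{k+1}\sim IW_p(\nu,\ u_ku_k^T+2bI),\qquad k=0,1,2,\ldots$$

Here $IW_p(\nu,\Psi)$ is the inverse Wishart law, with density proportional to $|A|^{-(\nu+p+1)/2}\exp(-\frac12\mathrm{tr}\,\Psi A^{-1})$. A single step will be written $A\to u\to A'$.

The basic example is the vector James-Stein model (Efron and Morris, 1972),

$$Y_i\,|\,\theta_i\sim N_p(\theta_i,V),\qquad \theta_i\,|\,\mu,A\sim N_p(\mu,A)\qquad(1\le i\le K),$$

with $V$ known and a flat prior on $\mu$. Update $(A,\mu)$ and $\theta$ in turn, and let $u$ consist of $n=K-1$ orthonormal contrasts of the $\theta_i$. The conditional law of $u$ does not involve $\mu$, so $(A_k,u_k)$ is the chain above, with a Gaussian $L$. For $p=1$ and $c=a+1$ this is the sampler of Rosenthal (1996).

More generally, group $i$ may have a positive likelihood $L_i(X_i\beta+u_i)$ which, with its gradient, decays faster than any power. Normal regression with full-rank design and known error variance is of this kind, as is logistic regression without separation. If $\beta$ has a proper normal prior and is drawn jointly with $u$, then integrating out $\beta$ gives an $L$ satisfying (1).

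Let $\lambda_1\ge\cdots\ge\lambda_p$ be the eigenvalues of $A$, and let $A\wedge t$ be the matrix obtained by truncating them at $t$. Define

$$\kappa_i=p+1-c-i,\qquad d=\#\{1\le i\le p:\kappa_i\ge0\},\qquad c_0=c-(p-d).$$

Thus $d=p$ if $c\le1$, and $d=0$ if $c>p$. If $1<c\le p$, then $d=p+1-\lceil c\rceil$ and $0<c_0\le1$. Let $\Pi(A)$ be the orthogonal projection onto the span of the first $d$ eigenvectors of $A$. With $\psi$ the digamma function, set

$$\gamma_i=\mathbf E\log\frac{\chi^2_{n-i+1}}{\chi^2_{\nu-p+i}}=\psi\Big(\frac{n-i+1}2\Big)-\psi\Big(\frac{\nu-p+i}2\Big).$$

The two arguments of $\psi$ differ by $\kappa_i$, so $\gamma_i$ has the sign of $\kappa_i$.

Chi-squared variables in the same formula are independent. Constants $C,\epsilon>0$, and those implied by $\asymp$, may change from line to line. They may depend on $L,n,p,c$ and on the exponents $s$ below, but not on $A$ or $b$.

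Splitting the coordinates into the first $d$ and the last $p-d$, we can write any positive definite matrix uniquely as

$$A=E_RBE_R^T+\begin{pmatrix}0&0\\0&G\end{pmatrix},\qquad E_R=\begin{pmatrix}I\\R\end{pmatrix},\tag{2}$$

with $B=A_{11}$, $R=A_{21}A_{11}^{-1}$, and $G=A_{22\cdot1}$ the Schur complement. We shall use the following standard facts (Muirhead, 1982, Section 3.2; Dawid, 1981). If $A\sim IW_p(\nu,\Psi)$, then

$$B\sim IW_d(\nu-p+d,\Psi_{11}),\quad G\sim IW_{p-d}(\nu,\Psi_{22\cdot1}),\quad R=\Psi_{21}\Psi_{11}^{-1}+G^{1/2}\,\Xi\,\Psi_{11}^{-1/2},\tag{3}$$

where $\Xi$ is a standard normal matrix and $B,G,\Xi$ are independent. Also, in distribution,

$$A_{ii}=\frac{\Psi_{ii}}{\chi^2_{\nu-p+1}},\qquad v^TA^{-1}v=\chi^2_\nu\,v^T\Psi^{-1}v,\qquad |A|=\frac{|\Psi|}{\prod_{i=1}^p\chi^2_{\nu-p+i}}.\tag{4}$$

## 3. Rates of convergence.

We need three computational lemmas, valid for all $0\le b\le1$. The first compares $q_A$ with normal laws.

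**Lemma 1.** *(a) $m(A)\asymp|I+A|^{-n/2}$.*

*(b) $\epsilon\,L\,N_{A\wedge1}\le q_A\le C\sum_{i\ge0}2^{-\eta i}N_{A\wedge4^i}$.*

*(c) For some $s>0$, the $s$-th moments of $\|u\|$, $\|A^{-1/2}u\|$, $1/L(u)$ and $\|A'\|$, given $A$, are bounded uniformly in $A$.*

The second is a drift condition for the first $d$ eigenvalues. With $\sigma$ the uniform law on the unit sphere of $\mathbf R^d$, put

$$F_s(A)=\int\Big(\sum_{i\le d}v_i^2/\lambda_i\Big)^s\sigma(dv)\ \asymp\ \lambda_d^{-s}.$$

**Lemma 2.** *If $d\ge1$ and $0<s<\frac14$, then*

$$\mathbf E\big(F_s(A')\,|\,A\big)\le\phi(s)F_s(A)+C,\qquad\text{where }\ \phi(s)=\mathbf E\big(\chi^2_{\nu-p+d}/\chi^2_{n-d+1}\big)^s.$$

Note that $\log\phi(s)=-\gamma_ds+O(s^2)$. The third lemma says that the leading eigenspace turns slowly when $\lambda_{d+1}$ is much smaller than $\lambda_d$.

**Lemma 3.** *If $0<d<p$, then for some $s>\frac12$,*

$$\mathbf E\big(\|\Pi(A')-\Pi(A)\|^2\,\big|\,A\big)\le C\Big(\frac{\lambda_{d+1}+b}{\lambda_d\wedge1}\Big)^s.$$

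Now let $b>0$. The posterior is proper, since the marginal density of $u$ is proportional to $L(u)|uu^T+2bI|^{-\nu/2}$. Let $\pi$ be the posterior law of $A$. The chain $(A_k)$ is reversible with respect to $\pi$ and has non-negative spectrum (Liu, Wong, and Kong, 1994). Its *relaxation time* is

$$\tau=\sup_f\frac{2\,\mathbf{Var}_\pi f}{\mathcal E(f)},\qquad \mathcal E(f)=\mathbf E_\pi\big(f(A')-f(A)\big)^2,$$

the supremum being over bounded non-constant $f$. Thus $\tau\ge1$, and the $k$-step transition operator has norm $(1-1/\tau)^k$ on the mean-zero functions in $L^2(\pi)$.

**Theorem 4.** *Fix $L,n,p,c$ as in Section 2. As $b\to0$,*

$$\tau\ \asymp\ \begin{cases}1,& c<1\text{ or }c>p,\\ \log^2(1/b),& c\in\{1,\ldots,p\},\\ b^{-1/2}/\log(1/b),& 1<c<p,\ \ c-\frac12\in\mathbf Z,\\ b^{-\mathrm{dist}(c,\mathbf Z)},& 1<c<p,\ \ 2c\notin\mathbf Z.\end{cases}$$

**Proof.** Call $c$ *critical* if $c\in\{1,\ldots,p\}$. In that case $\kappa_d=0$, and otherwise no $\kappa_i$ vanishes.

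*Step 1: the posterior.* Let $\ell=\lceil\log(1/b)\rceil$. Write $A=H\,\mathrm{diag}(\lambda)H^T$ with $H$ orthogonal, the signs of its columns being chosen at random. Let $J_i$ be $\lfloor\log\lambda_i\rfloor$ truncated to $[-\ell,0]$. Then $J$ lies in

$$\mathcal J=\{j\in\mathbf Z^p:\ 0\ge j_1\ge\cdots\ge j_p\ge-\ell\}.$$

Let $j^*=(0,\ldots,0,-\ell,\ldots,-\ell)$, with $d$ zeros, and let $w$ be the probability on $\mathcal J$ given by

$$w(j)\ \propto\ \exp\Big(\sum\kappa_ij_i\Big)\ \propto\ \exp\Big(-\sum|\kappa_i|\,|j_i-j_i^*|\Big).$$

We claim that under $\pi$,

$$\mathcal L(J,H)\ \asymp\ w\times\text{Haar measure}.\tag{5}$$

By Lemma 1(a), the unnormalized density of $(\lambda,H)$ is comparable to

$$\prod_{i<i'}(\lambda_i-\lambda_{i'})\prod_i\lambda_i^{-c}(1+\lambda_i)^{-n/2}e^{-b/\lambda_i}.$$

For an upper bound, replace the first product by $\prod\lambda_i^{p-i}$. The integral over the values of $\lambda_i$ with $J_i=j_i$ is then at most $Ce^{\kappa_ij_i}$. For $j_i=0$ this uses $\kappa_i\le p-c<n/2$, and for $j_i=-\ell$ it uses the factor $e^{-b/\lambda_i}$. For a lower bound, confine the numbers $e^{-j_i}\lambda_i$ to fixed disjoint closed subintervals of $(1,2)$, in decreasing order. There $\lambda_i-\lambda_{i'}\ge\epsilon\lambda_i$ for $i<i'$. This proves (5).

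Suppose that $1<c<p$ is not an integer. Then $\kappa_d=1-c_0$ and $\kappa_{d+1}=-c_0$. Summing over the other coordinates gives

$$w\{j_d-j_{d+1}=r\}\asymp\omega_{\ell-r}\quad(0\le r\le\ell),\qquad \omega_t=\sum_{i=0}^te^{-(1-c_0)i-c_0(t-i)}.\tag{6}$$

Here $\omega_t=(t+1)e^{-t/2}$ if $c_0=\frac12$, and $\omega_t\asymp e^{-t\,\mathrm{dist}(c,\mathbf Z)}$ otherwise. The last two cases of the theorem therefore assert that $\tau\asymp1/\omega_\ell$.

*Step 2: local moves.* Put $D_j=\mathrm{diag}(e^{j_i/2})$ and $X=HD_J$, so that $XX^T\asymp A\wedge1+bI$ in the semidefinite order. By the lower bound in Lemma 1(b), with probability at least $\epsilon$ we have $\frac12(A\wedge1)\preceq uu^T\preceq2(A\wedge1)$. On this event $X^{-1}(uu^T+2bI)X^{-T}$ lies in a fixed compact set of positive definite matrices. Given $u$, the matrix $X^{-1}A'X^{-T}$ is inverse Wishart with this scale. Hence its density given $A$ is bounded below on each compact set of positive definite matrices, uniformly in $A$ and $b$.

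Given $f$, let $f_j(H)$ be the average of $f(HD_jMD_jH^T)$ over $\{I\preceq M\preceq2I\}$, with respect to Lebesgue measure. Write $j\sim j'$ for nearest neighbors in $\mathcal J$. The density bound and Jensen's inequality give

$$\big(f(A)-f_j(H)\big)^2\le C\,\mathbf E\big((f(A')-f(A))^2\,|\,A\big)\qquad\text{if }j=J\text{ or }j\sim J.$$

Let $\|\cdot\|_2$ be the $L^2$ norm for Haar measure, and write $\mathcal E=\mathcal E(f)$. By (5),

$$\mathbf E_\pi\big(f(A)-f_J(H)\big)^2\le C\mathcal E,\qquad\sum_{j\sim j'}w(j)\|f_j-f_{j'}\|_2^2\le C\mathcal E.\tag{7}$$

*Step 3: moving the eigenvalues.* From each $j\in\mathcal J$ form a path $j^{(0)}=j,j^{(1)},\ldots$ of unit steps as follows. First raise to $0$ the coordinates with $\kappa_i>0$, in the order $i=1,2,\ldots$. Then lower to $-\ell$ those with $\kappa_i<0$, in the order $i=p,p-1,\ldots$. The path stays in $\mathcal J$; let it rest at its endpoint $\bar j$.

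Each step multiplies $w$ by at least $e^\epsilon$, and at most $(2r+1)^p$ paths are at a given point after $r$ steps. By Minkowski's inequality and (7),

$$\Big(\sum_jw(j)\|f_j-f_{\bar j}\|_2^2\Big)^{1/2}\le\sum_{r\ge0}\Big(C(2r+1)^pe^{-\epsilon r}\mathcal E\Big)^{1/2}\le C\sqrt{\mathcal E}.\tag{8}$$

If $c$ is not critical, then $\bar j=j^*$ for every $j$. If $c$ is critical, the endpoints fill the segment of $\ell+1$ points which agree with $j^*$ except in coordinate $d$. Each of these has $w\asymp1/\ell$, so (7) and the Cauchy-Schwarz inequality give

$$\|f_j-f_{j^*}\|_2^2\le C\ell^2\mathcal E\qquad\text{for }j\text{ on the segment}.\tag{9}$$

Hence $\mathbf E_\pi(f(A)-f_{j^*}(H))^2$ is at most $C\mathcal E$ in the non-critical case, and at most $C\ell^2\mathcal E$ in the critical case.

*Step 4: moving the eigenvectors.* If an orthogonal matrix $O$ commutes with $D_j$, then $f_j(HO)=f_j(H)$. So $f_{j^*}$ is constant when $d=0$ or $d=p$, and the upper bound on $\tau$ follows in those cases.

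Let $0<d<p$. Then $f_{j^*}$ is unchanged on multiplying $H$ on the right by a diagonal sign matrix, or by a rotation of two adjacent coordinates other than $(d,d+1)$. If $O$ rotates the coordinates $(d,d+1)$, it commutes with $D_j$ whenever $j_d=j_{d+1}$. Hence

$$\|f_{j^*}(\cdot\,O)-f_{j^*}\|_2^2\le4\min_{j:\,j_d=j_{d+1}}\|f_j-f_{j^*}\|_2^2.$$

In the non-critical case this is at most $C\mathcal E/\omega_\ell$, by (6) and (8). In the critical case it is at most $C\ell^2\mathcal E$, by (9) at the end $j_d=-\ell$ of the segment.

Every orthogonal matrix is a product of a sign matrix and at most $p^2$ rotations of adjacent coordinates. So the same bounds hold for all $O$, with a larger $C$. Averaging over $O$ bounds the Haar variance of $f_{j^*}$. Together with (5) and Step 3, this gives the upper bounds on $\tau$.

*Step 5: lower bounds.* For non-integer $c\in(1,p)$, let $f$ be the $(1,1)$ entry of $\Pi(A)$. By (5), $\mathbf{Var}_\pi f\ge\epsilon$. Since $f$ is bounded, Lemma 3 gives $\mathbf E((f(A')-f(A))^2|A)\le Ce^{-s(J_d-J_{d+1})}$. Also $\omega_{\ell-r}\le Ce^{r/2}\omega_\ell$ and $s>\frac12$. Hence, by (6),

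$$\mathcal E(f)\le C\sum_{r=0}^{\ell}e^{-sr}\omega_{\ell-r}\le C\omega_\ell.$$

For critical $c$, let $f$ be $\log\lambda_d$ truncated to $[-\ell,0]$. Each value of $J_d$ has probability at least $\epsilon/\ell$, so $\mathbf{Var}_\pi f\ge\epsilon\ell^2$ for large $\ell$. We have

$$f(A)-f(A')\le\log_+\frac{\lambda_d(A)\wedge1}{\lambda_d(A')},$$

and the right side has a uniformly bounded exponential moment by Lemma 2. By reversibility, $\mathcal E(f)=2\mathbf E_\pi(f(A)-f(A'))_+^2\le C$.

In the remaining cases, $\tau\ge1$ suffices. ∎

**Remark.** For non-integer $c\in(1,p)$, the posterior has $d$ eigenvalues of order $1$ and $p-d$ of order $b$. The proof shows that the sampler must wait for $\lambda_d$ and $\lambda_{d+1}$ to come close before the leading eigenspace can turn appreciably. We shall now see that when $b=0$, it eventually stops turning.

## 4. Limits under improper posterior distributions.

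Throughout this section $b=0$. One more computation is needed.

**Lemma 5.** *(a) If $c>1$, there are $s,\delta>0$ and $r<1$ such that $U(A)=\min(\delta,\sum_{i>d}\lambda_i^s)$ satisfies $\mathbf E(U(A')|A)\le r\,U(A)$ for all $A$.*

*(b) If $c=1$, then $F(A)=\int\sqrt{\log_+(v^TA^{-1}v)}\,\sigma(dv)$ satisfies $\mathbf E(F(A')|A)\le F(A)$ whenever $\lambda_p$ is small enough.*

We first settle the case $d=p$.

**Proposition 6.** *If $c<1$, the posterior is proper and the sampler is geometrically ergodic. If $c=1$, the sampler is Harris recurrent and null.*

**Proof.** The transition density is positive, so the chain is irreducible and aperiodic. Since $m(A)\le(2\pi)^{-pn/2}|A|^{-n/2}\int L(u)\,du$, we have

$$q_A(du)\ge\epsilon\,L(u)\,e^{-\|u\|^2/2\delta}\,du\qquad\text{when }\lambda_p\ge\delta.$$

So each set $\{\lambda_p\ge\delta\}$ is small, and hence so are the sublevel sets of $F_s$ and $F$.

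If $c<1$, then $\gamma_p>0$ and $\phi(s)<1$ for small $s$. Lemma 2 then gives geometric ergodicity (Meyn and Tweedie, 1993, Theorem 15.0.1). If $c=1$, Lemma 5(b) gives Harris recurrence (their Theorem 9.1.8). In both cases $|A|^{-c}m(A)\,dA$ is, up to a constant, the only invariant measure (their Theorem 10.0.1). It is therefore finite for $c<1$. For $c=1$ it is infinite, because $m$ is bounded below on bounded sets. ∎

Next we show that the leading eigenspace converges. Assertions about $\lambda_0$ or $\lambda_{p+1}$ are to be ignored.

**Proposition 7.** *For every $c$ and $A_0$, the following hold almost surely.*

*(a) $\|A_k\|$, $\|u_k\|$, $\|A_k^{-1/2}u_k\|$ and $1/L(u_k)$ grow at most polynomially in $k$.*

*(b) $1/\lambda_d(A_k)\le e^{o(k)}$. If $d=p$, then also $\|(u_ku_k^T)^{-1}\|\le e^{o(k)}$.*

*(c) $\lambda_{d+1}(A_k)\to0$ exponentially fast, and $\Pi(A_k)$ converges exponentially fast to the projection $\Pi_S$ onto a random subspace $S$ of dimension $d$.*

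**Proof.** Part (a) follows from Lemma 1(c), Markov's inequality and the Borel-Cantelli lemma.

By Lemma 2, $\mathbf E\lambda_d(A_k)^{-s}=O(k\max(1,\phi(s))^k)$. The same argument gives

$$\limsup_k k^{-1}\log(1/\lambda_d(A_k))\le s^{-1}\log\max(1,\phi(s)).$$

The right side tends to $0$ with $s$, because $\gamma_d\ge0$. Also $A_{k+1}=(u_ku_k^T)^{1/2}M_k(u_ku_k^T)^{1/2}$, where the $M_k\sim IW_p(\nu,I)$ grow at most polynomially. Hence $\lambda_p(u_ku_k^T)\ge\lambda_p(A_{k+1})/\|M_k\|$, which completes (b).

Lemma 5(a) gives $\mathbf EU(A_k)\le\delta r^k$, so $\lambda_{d+1}(A_k)$ decays at least at a fixed exponential rate. If $0<d<p$, then (b) and Lemma 3 show that for some $\epsilon>0$ the series

$$\sum_ke^{\epsilon k}\,\mathbf E\big(\|\Pi(A_{k+1})-\Pi(A_k)\|^2\,|\,A_0,\ldots,A_k\big)$$

converges almost surely. Its terms are non-negative, so it also converges almost surely with the conditional expectations removed. ∎

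To describe the motion within $S$, let $E$ be a $p\times d$ matrix whose columns are a basis of $S$. The *reduced model on $S$* has

$$u=Ex,\qquad A=EBE^T,\qquad x\,|\,B\sim N_B,$$

with likelihood $L(Ex)$ and prior density $|B|^{-c_0}$. It does not depend on the choice of basis. It satisfies the assumptions of Section 2, with $(d,c_0,\nu-p+d)$ in place of $(p,c,\nu)$. We call its Gibbs sampler the *reduced sampler*. For $1<c\le p$, Proposition 6 shows that the reduced sampler is geometrically ergodic if $c$ is not an integer, and null recurrent if it is.

Say that $S$ is a *graph* if it is the range of $E_\rho$ for some matrix $\rho$. In that case, let $B_k$ be the leading $d\times d$ block of $A_k$, let $x_k$ consist of the first $d$ rows of $u_k$, and put

$$\tilde A_k=E_\rho B_kE_\rho^T,\qquad\tilde u_k=E_\rho x_k.$$

These live on $S$, and they agree exactly with $A_k$ and $u_k$ in the first $d$ coordinates. When $d=0$ they are zero.

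**Theorem 8.** *In the model of Section 2, let $b=0$ and $c>1$, and let $A_0$ be any positive definite matrix.*

*(a) Almost surely, $k^{-1}\log\lambda_i(A_k)$ tends to $0$ for $i\le d$, and to $\gamma_i<0$ for $i>d$.*

*(b) Almost surely, $S$ is a graph and $\|A_k-\tilde A_k\|+\|u_k-\tilde u_k\|\to0$ exponentially fast.*

*(c) The law of $\big(S,(\tilde A_k,\tilde u_k)_{k\ge0}\big)$ has the same null sets as the law obtained by choosing a $d$-dimensional subspace uniformly at random, and running the reduced sampler on it from $B_0$. In particular, $S$ has an almost everywhere positive density with respect to the uniform law.*

**Proof.** Let $P$ be the law of the sampler. Use the coordinates $(B_k,R_k,G_k)$ of (2), and define $y_k$ by

$$u_k=\begin{pmatrix}x_k\\R_kx_k+y_k\end{pmatrix}.$$

When $d=0$, the variables $x,B,R,\rho$ are absent, and the densities $g_N$ and $\varpi$ below equal $1$.

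*Step 1: the sampler without data.* Let $P^0$ be the law of the chain when $L$ is replaced by $1$. Under $P^0$, given the past, $x_k\sim N_{B_k}$ and $y_k\sim N_{G_k}$ are independent. Let $y_k^\parallel$ be obtained by projecting the rows of $y_k$ onto the row space of $x_k$, and put $T_k=(y_k-y_k^\parallel)(y_k-y_k^\parallel)^T$. Given $x_k$, the matrix $T_k$ is Wishart with $n-d$ degrees of freedom and scale $G_k$, and is independent of $y_k^\parallel$. By (3),

$$B_{k+1}\sim IW_d(\nu-p+d,\,x_kx_k^T),\qquad G_{k+1}\sim IW_{p-d}(\nu,T_k),$$

$$R_{k+1}-R_k=y_k^\parallel x_k^T(x_kx_k^T)^{-1}+G_{k+1}^{1/2}\,\Xi_k\,(x_kx_k^T)^{-1/2}.$$

Thus $\xi=(x_k,B_{k+1})_{k\ge0}$ and $\zeta=(T_k,G_{k+1})_{k\ge0}$ are independent Markov chains under $P^0$. Given both, the pairs $(y_k^\parallel,R_{k+1}-R_k)$ are independent and centered normal. We have $\mathbf E\|y_k^\parallel\|^2=d\,\mathrm{tr}\,G_k$, and $R_{k+1}-R_k$, regarded as a vector, has covariance

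$$\Gamma_k=(G_k+G_{k+1})\otimes(x_kx_k^T)^{-1}.$$

Let $g_N$ be the centered normal density with covariance $\sum_{k<N}\Gamma_k$. This is the conditional density of $R_N-R_0$.

By (3), (4) and the formula for a Wishart determinant, each principal $i\times i$ minor of $G_k$ is a multiplicative random walk, with steps

$$\prod_{l=1}^i\chi^2_{n-d-l+1}\big/\chi^2_{\nu-p+d+l}.$$

The sum of these minors is comparable to $\lambda_1(G_k)\cdots\lambda_i(G_k)$. The strong law of large numbers therefore gives

$$k^{-1}\log\lambda_i(G_k)\to\gamma_{d+i}\qquad P^0\text{-a.s.}\tag{10}$$

In particular $G_k$, and hence $T_k$, tends to $0$ exponentially fast under $P^0$.

*Step 2: a change of measure.* Let $\varpi(\rho)\propto|I+\rho^T\rho|^{-p/2}$ be the density under which the range of $E_\rho$ is uniformly distributed. Define a law $Q$ for $(\rho,\xi,\zeta)$ as follows. The matrix $\rho$ has density $\varpi$. Given $\rho$, the chain $\xi$ is the reduced sampler with likelihood $L(E_\rho x)$. The chain $\zeta$ is independent of both, and has its $P^0$ law.

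Consider the first $N$ iterations. There $P$ has density $\prod_{k<N}L(u_k)/m(A_k)$ with respect to $P^0$. Define $P_N^*$ by

$$\frac{dP_N^*}{dP^0}=\frac{\varpi(R_N)}{g_N(R_N-R_0)}\prod_{k<N}\frac{L(E_{R_N}x_k)}{m(E_{R_N}B_kE_{R_N}^T)}.$$

Note that every factor uses the *final* slope $R_N$. By Step 1, $P_N^*$ is a probability measure under which $(R_N,\xi,\zeta)$ has law $Q$ up to time $N$. Given these variables, the others have the same conditional law as under $P^0$. Finally,

$$Z_N:=\frac{dP_N^*}{dP}=\frac{\varpi(R_N)\,\Lambda_N}{g_N(R_N-R_0)},\qquad\Lambda_N=\prod_{k<N}\frac{L(E_{R_N}x_k)}{L(u_k)}\cdot\frac{m(A_k)}{m(E_{R_N}B_kE_{R_N}^T)}.$$

*Step 3: bounding $\Lambda_N$.* Suppose that for some $M\ge1$ and all $k<N$,

$$\begin{gathered}\|R_N\|\le M,\qquad\|R_N-R_k\|+\|y_k\|+\|G_k\|^{1/2}\le Me^{-k/M},\\ \|x_k\|+\|B_k\|+1/\max\{L(u_k),L(E_{R_N}x_k)\}\le M(k+1)^M.\end{gathered}\tag{11}$$

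We claim that $|\log\Lambda_N|\le C_M$, where $C_M$ does not depend on $N$. Since $L$ is Lipschitz,

$$|L(u_k)-L(E_{R_N}x_k)|\le C\big(\|R_N-R_k\|\,\|x_k\|+\|y_k\|\big).$$

Integrating the same inequality against $N_{B_k}\times N_{G_k}$ gives

$$|m(A_k)-m(E_{R_N}B_kE_{R_N}^T)|\le C\big(\|R_N-R_k\|\,\|B_k\|^{1/2}+\|G_k\|^{1/2}\big).$$

Both differences are exponentially small in $k$. In each of them the larger term is bounded below by a constant times a power of $k+1$, by (11) and Lemma 1(a). So the logarithms of the factors of $\Lambda_N$ decay geometrically beyond some $k_0(M)$. For $k<k_0$, all arguments lie in a bounded set, on which $L$ and $m$ are bounded above and below. This proves the claim.

*Step 4: absolute continuity with respect to $Q$.* Work under $P$, on the event $\Omega$ that $S$ is a graph, with slope $\rho$. By Proposition 7, $A_k-\Pi_SA_k\Pi_S$ is exponentially small. Since $\Pi_SA_k\Pi_S$ has range in $S$, it is determined by its leading block, so $A_k-\tilde A_k$ is exponentially small too. Proposition 7(b) then gives $\|B_k^{-1}\|\le e^{o(k)}$. Consequently

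$$R_k-\rho=\big((A_k)_{21}-\rho B_k\big)B_k^{-1}\qquad\text{and}\qquad G_k=(A_k)_{22}-R_kB_kR_k^T$$

are exponentially small. So is $y_k$, because $\|y_k\|^2\le\mathrm{tr}\,G_k\,\|A_k^{-1/2}u_k\|^2$. So, therefore, is $u_k-\tilde u_k$.

Thus on $\Omega$, (11) holds for all $N$ with a single finite random $M$. Also $g_N\le|\Gamma_0|^{-1/2}$. Hence $Z=\inf_{N\ge1}Z_N$ is almost surely positive on $\Omega$.

Let $f$ be a continuous function of $\rho$ and finitely many coordinates of $(\xi,\zeta)$, with values in $[0,1]$. For large $N$ we have $\mathbf E_P(Z_Nf(R_N,\xi,\zeta))=Q(f)$. Letting $N\to\infty$,

$$\mathbf E_P\big(1_\Omega Z\,f(\rho,\xi,\zeta)\big)\le Q(f).$$

By approximation this holds for all measurable $f$ with values in $[0,1]$. So on $\Omega$, the law of $(\rho,\xi,\zeta)$ is absolutely continuous with respect to $Q$.

The same argument applies after any permutation of the $p$ coordinates, and every subspace is a graph after some permutation. So the law of $S$ is absolutely continuous, and $P(\Omega)=1$. This proves (b) and half of (c).

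It also shows that (10) holds $P$-almost surely. Since $R_k$ is bounded, the ordered eigenvalues of $A_k$ are within bounded factors of those of $\mathrm{diag}(B_k,G_k)$. With Proposition 7, this proves (a).

*Step 5: the converse.* If $(X,Y)$ is centered normal and $Y$ has non-singular covariance $\Sigma$, then regression on $Y$ gives

$$\mathbf E(\|X\|^2\,|\,Y)\le(1+Y^T\Sigma^{-1}Y)\,\mathbf E\|X\|^2.$$

Apply this under $P^0$, given $(\xi,\zeta)$, with $Y=R_N-R_0$; here $\Sigma\succeq\Gamma_0$. Put $\Delta=(\rho-R_0)^T\Gamma_0^{-1}(\rho-R_0)$, and under $P_N^*$ continue $(\xi,\zeta)$ beyond time $N$ according to $Q$. Then under $P_N^*$, given $R_N=\rho$ and $(\xi,\zeta)$, the mean of $\|R_N-R_k\|^2+\|y_k\|^2$ for $k<N$ is at most

$$(1+\Delta)\Big(\sum_{i\ge k}\mathrm{tr}\,\Gamma_i+d\,\mathrm{tr}\,G_k\Big)+\mathrm{tr}\,T_k.\tag{12}$$

Now apply Proposition 7 to the reduced sampler. Under $Q$, the sequences $\|x_k\|$, $\|B_k\|$ and $1/L(E_\rho x_k)$ grow at most polynomially, and $\|(x_kx_k^T)^{-1}\|\le e^{o(k)}$. By Step 1, the bound (12) therefore tends to $0$ exponentially fast, $Q$-almost surely. It does not involve $N$. So by Markov's inequality and a union bound over $k$, for each $\delta>0$ there is an $M$ such that (11) holds with $P_N^*$-probability at least $1-\delta$, for every $N$.

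Furthermore $\varpi$ is bounded, and $g_N(\rho-R_0)\ge\epsilon\,|\sum_{i\ge0}\Gamma_i|^{-1/2}e^{-\Delta/2}$. Hence there is an $M'$ with $P_N^*(Z_N>M')\le2\delta$ for all $N$. For continuous $f$ as in Step 4,

$$Q(f)\le2\delta+M'\,\mathbf E_Pf(R_N,\xi,\zeta)\ \longrightarrow\ 2\delta+M'\,\mathbf E_Pf(\rho,\xi,\zeta).$$

This again extends to measurable $f$. Since $\delta$ is arbitrary, every set which is null for the $P$-law of $(\rho,\xi,\zeta)$ is $Q$-null. Discarding $\zeta$ gives (c). ∎

For the averages which are computed in practice, this has the following consequence.

**Corollary 9.** *Let $b=0$, and let $c\in(1,p)$ be a non-integer. Let $\pi_S$ be the (proper) posterior law of $(A,u)$ in the reduced model on $S$. For every bounded Lipschitz $f$,*

$$\bar f_N=\frac1N\sum_{k<N}f(A_k,u_k)\to\pi_S(f)\qquad\text{almost surely}.$$

*Conditionally on $S$, the quantity $\sqrt N(\bar f_N-\pi_S(f))$ converges in law to $N(0,\sigma_S^2)$, where $\sigma_S^2$ is the asymptotic variance of $f$ for the reduced sampler. The limits $\pi_S$ of two independent runs are almost surely mutually singular.*

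**Proof.** By Theorem 8(b), replacing $(A_k,u_k)$ by $(\tilde A_k,\tilde u_k)$ changes $N\bar f_N$ by an almost surely bounded amount. The reduced sampler is geometrically ergodic. It therefore obeys the law of large numbers and the central limit theorem from every starting point (Meyn and Tweedie, 1993, Theorem 17.0.1).

By Theorem 8(c), the conditional law of $(\tilde A_k,\tilde u_k)_{k\ge0}$ given $S$ has a density with respect to the law of the reduced sampler. The law of large numbers carries over at once. For the central limit theorem, approximate this density in $L^1$ by a function of finitely many iterations, and use the Markov property.

Finally, $0<d<p$, so the law of $S$ has no atoms. Under $\pi_S$ the range of $A$ equals $S$, so different subspaces give singular laws. ∎

**Remarks.**

(*i*) For the Jeffreys prior with $p$ even, $d=p/2$ and $c_0=\frac12$. With a random intercept and slope ($p=2$), the sampler chooses a line at random. It then analyzes the model in which all effects lie on that line, with a flat prior on their standard deviation. The second eigenvalue decays with exponent $\psi(\frac{n-1}2)-\psi(\frac n2)$, which is about $-1/n$ for large $n$. For $p$ odd, $d=(p+1)/2$ and the reduced sampler is null recurrent.

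(*ii*) In the setting of Corollary 9, consider a diagnostic which reads only $(B_k,x_k)$ from a single run, for example the trace plot of the first variance. If it almost surely accepts every reduced sampler in the long run, then by Theorem 8(c) it almost surely accepts ours. The failure can be seen by monitoring the smallest eigenvalue of $A_k$, or by comparing independent runs.

(*iii*) For $p=1$, Theorem 8(a) gives $k^{-1}\log A_k\to\psi(\frac{K-1}2)-\psi(a+\frac{K-1}2)$ in the model of Rosenthal (1996), for every $a>0$ and all data. His way of inferring impropriety from the sampler also extends. By Proposition 6 and Theorem 8(a), the posterior with $b=0$ is proper exactly when $c<1$. This can be confirmed by integration, using Lemma 1(a).

(*iv*) The exponents above do not depend on the data, but the constants do. With informative data the collapse may take a very long time to begin. We have not treated growing $n$, inexact draws from the conditional distributions, or likelihoods which violate (1), such as those in which some group fails to identify its effect.

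## 5. Appendix: Proofs of the one-step estimates.

**Proof of Lemma 1.** Put $h(u)=(1+\|u\|)^{-pn-\eta}$ and $a(A)=(|A\wedge1|/|A|)^{n/2}\asymp|I+A|^{-n/2}$. For $r\ge1$,

$$\frac{dN_A}{dN_{A\wedge r^2}}(u)=\Big(\frac{|A\wedge r^2|}{|A|}\Big)^{n/2}\exp\Big(\tfrac12\mathrm{tr}\,u^T\big[(A\wedge r^2)^{-1}-A^{-1}\big]u\Big),$$

and the matrix in square brackets lies between $0$ and $r^{-2}I$. Taking $r=1$ gives $N_A\ge a(A)N_{A\wedge1}$, and so $m(A)\ge\epsilon\,a(A)$.

On $\{\|u\|\le r\}$, the density above is at most $e^{1/2}r^{pn}a(A)$. Since $h\le C\sum_{i\ge0}2^{-i(pn+\eta)}1\{\|u\|\le2^i\}$, we obtain

$$h\,N_A\le C\,a(A)\sum_{i\ge0}2^{-\eta i}N_{A\wedge4^i}.\tag{13}$$

As $L\le Ch$, parts (a) and (b) follow. We also have $\int h\,dN_A\le Cm(A)$.

Under $N_{A\wedge4^i}$, both $2^{-i}\|u\|$ and $\|A^{-1/2}u\|$ have second moment at most $pn$. This bounds the first two moments in (c), for $s<\min(\eta,2)$. For small $s$ we have $L^{1-s}\le C(1+\|u\|)^{-pn-\eta/2}$, so (13) with $\eta/2$ in place of $\eta$ bounds $\mathbf E(L(u)^{-s}|A)$. The bound for $\|A'\|$ follows from that for $\|u\|$ and from (4). ∎

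The next lemma expresses the fact that the data have little effect in a direction of high prior precision. Let $v$ be a unit vector, and put

$$t=v^TA^{-1}v,\qquad z=t^{-1/2}u^TA^{-1}v,\qquad u^\circ=u-t^{-1/2}vz^T.$$

Under $N_A$, the vector $z$ is standard normal in $\mathbf R^n$ and is independent of $u^\circ$.

**Lemma 10.** *Let $D$ be the squared length of the projection of $z$ onto an $l$-dimensional subspace which is determined by $u^\circ$. If $t\ge1$, then for every measurable $g$ with $\mathbf Eg(\chi^2_l)^2<\infty$,*

$$\Big|\int g(D)\,dq_A-\mathbf Eg(\chi_l^2)\Big|\le Ct^{-1/2}\big(\mathbf Eg(\chi_l^2)^2\big)^{1/2}.$$

**Proof.** We may assume that $\mathbf Eg(\chi_l^2)=0$. Under $N_A$, given $u^\circ$, the variable $D$ is $\chi^2_l$. Hence $\int g(D)L(u^\circ)\,dN_A=0$.

From (1) and the inequality $h(u+u')\le(1+\|u'\|)^{pn+\eta}h(u)$, we get

$$|L(u)-L(u^\circ)|\le Ct^{-1/2}(1+\|z\|)^{pn+\eta+1}h(u^\circ).$$

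Applying the Cauchy-Schwarz inequality in $z$,

$$\Big|\int g(D)L(u)\,dN_A\Big|\le Ct^{-1/2}\big(\mathbf Eg(\chi_l^2)^2\big)^{1/2}\int h(u^\circ)\,dN_A.$$

Finally, $h(u^\circ)\le Ch(u)$ on the event $\{\|z\|\le1\}$, which is independent of $u^\circ$. So the last integral is at most $C\int h\,dN_A\le Cm(A)$. ∎

In the remaining proofs we work in an orthonormal basis in which $A=\mathrm{diag}(\lambda_1,\ldots,\lambda_p)$. Let $x$ and $y$ consist of the first $d$ and the last $p-d$ rows of $u$. Put $\Psi=uu^T+2bI$, and let $(B',R',G')$ be the coordinates (2) of $A'$.

**Proof of Lemma 2.** Let $v$ be a unit vector in $\mathbf R^d\subseteq\mathbf R^p$, with $t,z,u^\circ$ as above, and put $t'=v^T(B')^{-1}v$. We have

$$\frac1{v^T(xx^T)^{-1}v}=\min\big\{\|x^T\alpha\|^2:\ \alpha\in\mathbf R^d,\ \alpha^Tv=1\big\}.$$

Write $\alpha=t^{-1}A^{-1}v+\alpha'$ with $\alpha'\perp v$. Then $x^T\alpha=t^{-1/2}z+(u^\circ)^T\alpha'$. So the minimum equals $D/t$, where $D$ is the squared distance from $z$ to a $(d-1)$-dimensional subspace determined by $u^\circ$. By (3) and (4),

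$$t'=\chi^2_{\nu-p+d}\;v^T\Psi_{11}^{-1}v\ \le\ t\,\chi^2_{\nu-p+d}/D,\tag{14}$$

with the chi-squared variable independent of $u$.

For $t\ge1$, Lemma 10 applies with $l=n-d+1$ and $g(D)=D^{-s}$, since $s<\frac14$. It gives

$$\mathbf E(t'^s|A)\le\phi(s)t^s+Ct^{s-1/2}\le\phi(s)t^s+C.$$

If instead $u$ has law $N_{A\wedge4^i}$, the same calculation gives $v^T(xx^T)^{-1}v=v^T(A\wedge4^i)^{-1}v/\chi^2_{n-d+1}$, and the numerator is at most $t+1$. So by Lemma 1(b), for every $t$,

$$\mathbf E(t'^s|A)\le C(1+t)^s.\tag{15}$$

Hence $\mathbf E(t'^s|A)\le\phi(s)t^s+C$ for all $t$.

By interlacing, $\lambda_i(A')\ge\lambda_i(B')$ for $i\le d$, so $F_s(A')\le\int t'^s\,\sigma(dv)$. Integrating over $v$ completes the proof. ∎

**Proof of Lemma 3.** Write $\Pi=\Pi(A)$ and $\Pi'=\Pi(A')$, and let $\Pi''$ be the projection onto the range of $E_{R'}$. For projections of equal rank, $\|\Pi_1-\Pi_2\|^2=2\,\mathrm{tr}((I-\Pi_1)\Pi_2)$. This gives $\|\Pi''-\Pi\|^2\le2\|R'\|^2$. Since $A'\succeq\lambda_d(A')\Pi'$ and $\lambda_d(A')\ge\lambda_d(B')$, it also gives

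$$\|\Pi'-\Pi''\|^2\le\frac{2\,\mathrm{tr}((I-\Pi'')A')}{\lambda_d(A')}\le2\,\mathrm{tr}\,G'\;\mathrm{tr}\,(B')^{-1}.$$

Choose $s$ with $\frac12<s<\min(1,\frac{\nu-p+d+1}2)$. This is possible because $\nu>p-1$ and $d\ge1$. By (3) and (4),

$$\mathbf E\big((\mathrm{tr}\,G')^s|u\big)\le C(\mathrm{tr}\,\Psi_{22})^s,\qquad\mathbf E\big((\mathrm{tr}\,(B')^{-1})^s|u\big)\le C(\mathrm{tr}\,\Psi_{11}^{-1})^s.$$

Moreover $\|\Psi_{21}\Psi_{11}^{-1}\|^2\le\mathrm{tr}\,\Psi_{22}\,\mathrm{tr}\,\Psi_{11}^{-1}$. Using the formula for $R'$ and the independence in (3), we conclude that

$$\mathbf E\big(\|\Pi'-\Pi\|^{2s}\,|\,A,u\big)\le C(\|y\|^2+b)^s\big(\mathrm{tr}\,(xx^T)^{-1}\big)^s.$$

Under each $N_{A\wedge4^i}$, the matrices $x$ and $y$ are independent, and $\mathbf E\|y\|^2\le pn\lambda_{d+1}$. Each diagonal entry of $(xx^T)^{-1}$ is at most $1/((\lambda_d\wedge1)\chi^2_{n-d+1})$. Since $s<1\le\frac{n-d+1}2$, the right side has mean at most $C((\lambda_{d+1}+b)/(\lambda_d\wedge1))^s$.

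By Lemma 1(b) the same bound holds under $q_A$. As $\|\Pi'-\Pi\|$ is bounded, the exponent $2s$ may be replaced by $2$. ∎

**Proof of Lemma 5.** (a) By (2), $A'$ is the sum of a matrix of rank $d$ and $\mathrm{diag}(0,G')$. So $\lambda_{d+i}(A')\le\lambda_i(G')$, by Weyl's inequality. Index the rows of $G'$ by $i=d+1,\ldots,p$. For $0<s<1$, concavity gives

$$\sum_{i>d}\lambda_i(A')^s\le\mathrm{tr}\,(G')^s\le\sum_{i>d}(G'_{ii})^s.$$

Take $v$ to be the $i$-th basis vector, so that $t=1/\lambda_i$ and the $i$-th row of $u$ is $\lambda_i^{1/2}z^T$. By (3) and (4), $G'_{ii}=\lambda_iD/\chi^2_{\nu-p+d+1}$, where $D$ is the squared distance from $z$ to the row space of $x$. For $\lambda_i\le1$ and small $s$, Lemma 10 with $l=n-d$ gives

$$\mathbf E\big((G'_{ii})^s|A\big)\le\lambda_i^s\Big(\mathbf E\big(\chi^2_{n-d}/\chi^2_{\nu-p+d+1}\big)^s+C\lambda_i^{1/2}\Big).$$

Since $\gamma_{d+1}<0$, we can fix $s$ so that the expectation on the right is less than $1$. For small $\delta$, this proves the claim when $\sum_{i>d}\lambda_i^s\le\delta$.

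Otherwise $U(A)=\delta$. By Lemma 1(c), $\|u\|\le C$ with probability at least $\frac12$. Also $A'=\Psi^{1/2}M\Psi^{1/2}$, where $M\sim IW_p(\nu,I)$ is independent of $u$ and is arbitrarily small with positive probability. So $U(A')\le\delta/2$ with probability at least $\epsilon$, and $\mathbf E(U(A')|A)\le(1-\epsilon/2)\delta$.

(b) Here $d=p$ and $\nu=n-p+1$. Thus $W=\log(\chi^2_\nu/\chi^2_{n-p+1})$ is symmetric, with exponential tails. For $|w|\le r$ we have

$$\tfrac12\big(\sqrt{r+w}+\sqrt{r-w}\big)\le\sqrt r-\frac{w^2}{8r^{3/2}}.$$

Hence $\mathbf E\sqrt{(r+W)_+}\le\sqrt r-\epsilon r^{-3/2}$ for large $r$.

Fix a unit vector $v$, and take $r=\log t$ in this bound. By (14) and Lemma 10, whose error term is now $O(t^{-1/2}\sqrt{\log t})$, there is a $t_0>1$ such that

$$\mathbf E\big(\sqrt{\log_+t'}\,\big|\,A\big)\le\sqrt{\log t}-\epsilon(\log t)^{-3/2},\qquad t\ge t_0.$$

For $t<t_0$ the left side is bounded, by (15). Now $v_p^2/\lambda_p\le t\le1/\lambda_p$, so the set of $v$ with $t<t_0$ has $\sigma$-measure at most $C\lambda_p^{1/2}$. Integrating over $v$, for small $\lambda_p$ we obtain

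$$\mathbf E(F(A')|A)-F(A)\le C\lambda_p^{1/2}-\tfrac\epsilon2\big(\log(1/\lambda_p)\big)^{-3/2}\le0.\qquad∎$$
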